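\documentclass[12pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bE}{\overline{\E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{condP}{Condition (P)}
\newtheorem*{condE}{Condition (E)}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Estimating an Integrated Coefficient When Its First Stage Diffuses Through Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a time-varying parameter model in which a coefficient $\beta_t$ is the ratio of two local means, $\beta_t\pi_t$ and $\pi_t$, as in a regression with one instrument. The pair $(\pi_t,\beta_t)$ is a non-degenerate continuous It\^o process. Hence $\pi_t$ may reach zero, where identification is lost, and the usual asymptotic variance for $\Theta=\int_0^1\beta_t\,dt$ is then infinite. We construct an estimator of $\Theta$ with a stable central limit theorem at rate $n^{5/12}$. Its variance is an explicit integral against the local time of $\pi_t$ at zero, and we estimate it consistently. We assume moment and H\"older conditions, and errors that are approximately martingale differences, with the structural error approximately uncorrelated with the increments of the parameter. For Gaussian errors and Brownian parameters, we prove that no estimator improves on the rate or on the constant.
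\end{abstract}

\textbf{Keywords}: efficiency; integrated parameter; local time; time-varying instrumental variables; weak identification

\section{Introduction}

When a parameter $\theta_t$ moves during the sample, its time average is a natural summary. Potiron and Mykland (2020) estimate this average by running a parametric estimator on short blocks and averaging the results. Their local parametric estimator (LPE) converges at rate $n^{1/2}$ with variance $\int_0^1V_{\theta_t}dt$, where $V_\theta$ is the variance in the parametric problem. Jacod and Rosenbaum (2013) and Mies (2023) give results of the same form for volatility functionals and for nonstationary time series. In all of them, the parametric problem must be uniformly regular along the path.

\smallskip
Many models, however, contain a hypersurface on which some coefficient is not identified (Andrews and Cheng (2012)). The basic case is a ratio: one observes variables with means $\pi$ and $\beta\pi$, and $\beta$ is lost when the first stage $\pi$ vanishes. A constant parameter can be assumed to lie off this set. A Brownian first stage reaches it with positive probability from any starting point, and random walk first stages are used in applied work (Kim and Nelson (2006)). Here $V_\theta$ is proportional to $\pi^{-2}$, so that $\int_0^1V_{\theta_t}dt=\infty$ once zero is reached. Nor is there a uniform parametric theory to localize. Near $\pi=0$ the usual estimators are inconsistent (Staiger and Stock (1997)), and valid confidence sets are unbounded with positive probability (Gleser and Hwang (1987), Dufour (1997)).

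\smallskip
We determine what can be learned about
\begin{equation}\Theta:=\int_0^1\beta_t\,dt\end{equation}
in this situation. We assume that $(\pi_t,\beta_t)$ is a non-degenerate continuous It\^o process, and that the errors satisfy the moment and orthogonality conditions of Section 3. The results are as follows.
\begin{itemize}
\item \emph{Limit theory}: a weighted local estimator converges at rate $n^{5/12}$ to a centered mixed normal law. The whole of its asymptotic variance comes from the instants at which $\pi_t=0$.
\item \emph{Inference}: when $\pi_t$ has a zero, the usual $t$-statistic is asymptotically standard normal. A slightly enlarged interval is valid whether or not there is a zero.
\item \emph{Efficiency}: with Gaussian errors and Brownian parameters, no estimator is asymptotically more concentrated, even if it knows the law of the model. In particular, no estimator is $n^{1/2}$-consistent.
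\end{itemize}

The exponent can be guessed as follows. On an interval of length $h$ around a zero, $\pi_t$ is of order $h^{1/2}$, so the information on $\beta$ is of order $nh^2$. Meanwhile $\beta_t$ moves by $h^{1/2}$. The two errors balance at $h=n^{-1/3}$. About $h^{-1/2}$ such intervals contain a zero, and each contributes an error $h^{3/2}$ to the integral. If these errors are centered, their sum has variance $h^{5/2}=n^{-5/6}$. If they are not, they may add up to $n^{-1/3}$. The difficulty is to center them when $\pi_t$ is unobserved and correlated with $\beta_t$, and to do so without losing efficiency.

\smallskip
The closest work concerns time-varying instruments. Giraitis et al.\ (2021) estimate $\beta_t$ pointwise under a first stage of full rank, and Braun et al.\ (2025) allow for weak instruments in pointwise inference. Magnusson and Mavroeidis (2014) and Antoine and Boldea (2018) exploit instability of the first stage when $\beta$ is constant. Casini et al.\ (2025) let identification fail on a fraction of the sample, and estimate the effect on the strongly identified part. In cross sections, averages of ratios with small denominators lead to trimming and to slow rates (Khan and Tamer (2010), Graham and Powell (2012)). We know of no earlier rate, limit law or efficiency bound for the full time average when the first stage diffuses through zero.

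\smallskip
Several of our tools are borrowed. The weights are a feasible version of best linear unbiased prediction (Goldberger (1962)). Sums that approximate local time are studied in Jacod (1998), and local time mixtures appear in Park and Phillips (2001). We compute the constant by Dirichlet--Neumann bracketing, as is done for random Schr\"odinger operators (Kirsch and Martinelli (1982)). Cl\'ement et al.\ (2013) obtain lower bounds for random integrated parameters in regular problems by shifting the driving Brownian motion, and we adapt that idea.

\smallskip
Section 2 defines the model and the estimator. Section 3 states the two theorems, Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

\section{The model}
\subsection{Data-generating mechanism}

On a filtered probability space $(\Omega,\F,(\F_t)_{0\le t\le1},\Prob)$, the latent parameter $\theta_t=(\pi_t,\beta_t)$ satisfies
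\begin{equation}\label{dyn}
d\pi_t=\mu_t\,dt+\sigma_t\,dW_t,\qquad d\beta_t=\mu'_t\,dt+\rho_t\sigma_t\,dW_t+s_t\,dW'_t,
\end{equation}
where $(W,W')$ is a standard planar $\F_t$-Brownian motion. Every continuous It\^o process with invertible spot covariance has this form. The coefficient $s_t$ is the volatility of the part of $\beta_t$ that is orthogonal to $\pi_t$.

We observe $\F_{i/n}$-measurable pairs $(X_i,Y_i)$, $i=1,\dots,n$, whose dependence on $n$ is suppressed:
\begin{equation}\label{obs}
X_i=\pi_{(i-1)/n}+\eta_i,\qquad Y_i=\beta_{(i-1)/n}X_i+\epsilon_i .
\end{equation}
The errors $\eta_i$ and $\epsilon_i$ may be correlated with each other in any way. The local variance of $\epsilon_i$ is a process $v_t$. None of the coefficients is known.

\subsection{Asymptotics}

The horizon is fixed and $n\to\infty$. Let $K=K_n$ be a power of two with
\begin{equation}\label{K}K\to\infty,\qquad K=O(\log n).\end{equation}
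We form $B_n=\lfloor n^{1/3}/K\rfloor$ consecutive \emph{blocks}. A block consists of $K$ \emph{units}, a unit of $K$ \emph{cells}, and a cell of $k_n=\lfloor n^{1/6}/K\rfloor$ \emph{bins}. A bin contains $m_n=\lfloor n/(B_nK^2k_n)\rfloor\sim n^{1/2}$ observations. At most $n^{1/2}$ observations are left at the end, and we discard them.

A unit contains $N=Kk_nm_n\sim n^{2/3}$ observations. We put $\tau=(N/n)^{1/2}\sim n^{-1/6}$. The blocks are then $(T_j,T_{j+1}]$ for $0\le j<B_n$, with $T_j=jH$ and $H=K\tau^2$.

\subsection{Estimation}

We first need rough estimates of $s_t$ and $v_t$. Let $\bar X_l,\bar Y_l$ be the sample means on unit $l$. Call the unit \emph{strong} if $|\bar X_l|\ge n^{-1/12}$, and in that case set $\hat\beta_l=\bar Y_l/\bar X_l$ and $\hat\theta_l=(\bar X_l,\hat\beta_l)^\top$. Using only the $R=\lfloor n^{1/4}\rfloor$ units that precede $T_j$, define
\begin{align*}
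\hat a_j&=\frac{3}{2R\tau^2}\sum_{l-1,\,l\text{ strong}}(\hat\theta_l-\hat\theta_{l-1})(\hat\theta_l-\hat\theta_{l-1})^\top,\qquad \hat s_j^2=\hat a_{j,22}-\frac{\hat a_{j,12}^2}{\hat a_{j,11}},\\
\hat v_j&=\frac1{RN}\sum_{l\text{ strong}}\ \sum_{i\in l}(Y_i-\hat\beta_lX_i)^2 .
\end{align*}
We truncate $\hat s_j^2$ and $\hat v_j$ to $[1/K,K]$. We set both to $1$ if fewer than $R$ units are available or if $\hat a_{j,11}=0$.

Let $\hat\pi_t$ be the mean of the $X_i$ over the bin containing $t$. On block $j$, let $\hat w$ minimize
\begin{equation}\label{crit}
\hat s_j^2\int_{T_j}^{T_{j+1}}\Big(\int_{T_j}^t(1-w_u\hat\pi_u)\,du\Big)^2dt+\frac{\hat v_j}{n}\int_{T_j}^{T_{j+1}}w_t^2\,dt
\end{equation}
among the functions $w$ that are constant on cells and satisfy
\begin{equation}\label{constr}
\int_{T_j}^{T_{j+1}}(1-w_t\hat\pi_t)\,dt=0,\qquad\int_{T_j}^{T_{j+1}}(1-w_t\hat\pi_t)\hat\pi_t\,dt=0 .
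\end{equation}
This amounts to a linear system of size $K^2+2$. Let $\widehat V_{j,n}$ be the minimum of \eqref{crit}. If \eqref{constr} has no solution, set $\hat w=0$ and $\widehat V_{j,n}=0$. The estimator and its estimated variance are
\begin{equation}\label{est}
\widehat\Theta_n:=\frac1n\sum_i\hat w_{i/n}Y_i,\qquad\widehat V_n:=\sum_j\widehat V_{j,n}.
\end{equation}

The LPE would weight $Y_i$ by the inverse of a local mean of the $X_i$. The criterion \eqref{crit} instead moves weight from the observations where $\pi_t$ is small to their neighbors, and pays for the movement of $\beta_t$ in between. The first constraint in \eqref{constr} removes the level of $\beta_t$ from the error. The second removes the part of $\beta_t$ that moves with $\pi_t$.

\section{The central limit theorem}
\subsection{Limit law and inference}

We write $\|\cdot\|_q$ for the norm of $L^q(\Prob)$, $\E_{(i)}$ for expectation given $\F_{(i-1)/n}$, and $\Delta_iW=W_{i/n}-W_{(i-1)/n}$. Let $\mathcal G$ be the $\sigma$-field generated by $\F_0$ and by an $\F_t$-Brownian motion $\mathbf B$ of any finite dimension.

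\begin{condP}
The processes in \eqref{dyn} and $v$ are adapted and $\mathcal G$-measurable, and $\sigma,s,v$ are positive. The suprema over $[0,1]$ of $|\theta|,|\mu|,|\mu'|,|\rho|,\sigma^{\pm1},s^{\pm1},v^{\pm1}$ have all moments. Each $U\in\{\sigma,\rho,s,v\}$ is continuous and satisfies $\|U_t-U_u\|_q\le C_q|t-u|^{1/2}$ for all $q$.
\end{condP}

\begin{condE}
For all $q$, uniformly in $i$ and $n$, we have $\|\eta_i\|_q+\|\epsilon_i\|_q\le C_q$, and each of
\[
\E_{(i)}\eta_i,\qquad\E_{(i)}\epsilon_i,\qquad\E_{(i)}\epsilon_i^2-v_{(i-1)/n},\qquad n^{1/2}\E_{(i)}[\epsilon_i\Delta_iW],\qquad n^{1/2}\E_{(i)}[\epsilon_i\Delta_iW']
\]
has $L^q$ norm at most $C_qn^{-1/2}$.
\end{condE}

The errors need not be independent of the parameter. Section 4.2 gives an example with leverage.

Let $L_t$ be the semimartingale local time of $\pi$ at zero, and let $\mathcal Z$ be the event that $\pi$ has a zero in $[0,1]$. The asymptotic variance is
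\begin{equation}\label{V}
V:=c_*\int_0^1v_t^{5/6}s_t^{1/3}\sigma_t^{-8/3}\,dL_t .
\end{equation}
To define $c_*$, let $\Upsilon_t=W^{(1)}(W^{(2)}_t)$ be iterated Brownian motion, where $W^{(1)},W^{(2)}$ are independent standard Brownian motions and $W^{(1)}$ is two-sided. Then
\begin{equation}\label{cstar}
c_*:=\frac{2^{5/6}}{3}\,\Gamma(\tfrac12)\Gamma(\tfrac13)\,\E\big[S^{-1/3}\big],\qquad S:=\int_0^1\Upsilon_t^2\,dt-\Big(\int_0^1\Upsilon_t\,dt\Big)^2 .
\end{equation}
Lemma \ref{const} shows that $c_*$ is finite.

\begin{theorem}[Central limit theorem]\label{clt}
Assume Conditions (P) and (E), and \eqref{K}. Then, $\mathcal G$-stably in law,
\[
n^{5/12}\big(\widehat\Theta_n-\Theta\big)\to V^{1/2}\mathcal N(0,1),
\]
where the normal variable is independent of $\mathcal G$. Moreover $n^{5/6}\widehat V_n\to V$ in probability. On $\mathcal Z$, we have $V>0$ almost surely. On $\mathcal Z^c$, we have $V=0$ and $\widehat\Theta_n-\Theta=O_p(n^{-1/2+\delta})$ for every $\delta>0$.
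\end{theorem}

\begin{remark}[Confidence intervals]
Given $\mathcal Z$, the statistic $(\widehat\Theta_n-\Theta)/\widehat V_n^{1/2}$ is asymptotically standard normal. If $\Phi$ is the standard normal distribution function, the interval
\[
\widehat\Theta_n\pm\Phi^{-1}(1-\alpha/2)\big(\widehat V_n+n^{-11/12}\big)^{1/2}
\]
has limiting coverage $1-\alpha$ given $\mathcal Z$, and $1$ given $\mathcal Z^c$. It requires neither $c_*$ nor a preliminary test for weak identification. This is compatible with Dufour (1997), because $\sigma_t>0$ prevents $\pi_t$ from staying at zero.
\end{remark}

\begin{remark}[The usual variance]
Local time is continuous in the level, and $L_1>0$ on $\mathcal Z$. The occupation formula therefore gives $\int_0^1v_t\pi_t^{-2}dt=\infty$ on $\mathcal Z$, as claimed in the introduction.
\end{remark}

\subsection{Efficiency}

The \emph{Gaussian model} is the following special case. The initial value $\theta_0$ is fixed, the drifts vanish, and $\sigma>0$, $s>0$ and $\rho$ are constants. Given the parameter path, the observations are independent, with
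\begin{equation}\label{gauss}
(X_i,Y_i)^\top\sim\mathcal N\big((\pi,\beta\pi)_{(i-1)/n}^\top,\ \Sigma\big)
\end{equation}
for a positive definite matrix $\Sigma$. This is the normal reduced form of an instrumental variable regression with random walk coefficients. Conditions (P) and (E) hold, with $v_t=\Sigma_{22}-2\beta_t\Sigma_{12}+\beta_t^2\Sigma_{11}$.

Put $p(c,V)=2\Phi(cV^{-1/2})-1$ for $V>0$, and $p(c,0)=1$.

\begin{theorem}[Efficiency bound]\label{lower}
In the Gaussian model, let $\widetilde\Theta_n$ and $c_n\ge0$ be any functions of the observations and of $(\theta_0,\sigma,\rho,s,\Sigma)$. Then
\[
\limsup_{n\to\infty}\Big\{\Prob\big(n^{5/12}|\widetilde\Theta_n-\Theta|\le c_n\big)-\E\,p(c_n,V)\Big\}\le0 .
\]
\end{theorem}

By Theorem \ref{clt}, $\widehat\Theta_n$ attains this bound for every constant $c_n=c>0$. The bound holds at each value of the model's constants, and requires no regularity of $\widetilde\Theta_n$. Since $c_n$ may be random, it also applies to confidence intervals. Taking $c_n\to0$ shows that no estimator has error $o_p(n^{-5/12})$, because $\Prob(\mathcal Z)>0$ for every $\theta_0$.

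\section{Examples}
\subsection{Regression with a time-varying instrument}

Let $y_i=\beta_{(i-1)/n}d_i+e_i$ and $d_i=\pi_{(i-1)/n}z_i+u_i$. Suppose that the vectors $(z_i,e_i,u_i)$ are IID with all moments, and independent of $\mathcal G$ and of the past. Suppose also that $\E z_i^2=1$, $\E z_ie_i=\E z_iu_i=0$ and $v:=\E z_i^2e_i^2>0$.

Take $X_i=z_id_i$ and $Y_i=z_iy_i$. Then $\epsilon_i=z_ie_i$ and $\eta_i=\pi_{(i-1)/n}(z_i^2-1)+z_iu_i$, so Condition (P) implies Condition (E). Theorem \ref{clt} gives inference on the average effect over the whole sample, even if the first stage changes sign infinitely often.

\subsection{Instrumented beta in high frequency data}

Let $(P^1,P^2,U)$ be a continuous It\^o process driven by $\mathbf B$. Suppose that its drift and volatility matrix are bounded in every $L^q$, and that the latter satisfies the H\"older bound in Condition (P). A third price follows $dP^3_t=\beta_t\,dP^2_t+dU_t$. The residual $U$ may be correlated with $P^2$, but $[P^1,U]=0$, so that $P^1$ is an instrument. Put
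\[
\pi_t=\frac{d[P^1,P^2]_t}{dt},\qquad v_t=\frac{d[P^1]_t}{dt}\frac{d[U]_t}{dt},\qquad X_i=n\Delta_iP^1\Delta_iP^2,\qquad Y_i=n\Delta_iP^1\Delta_iP^3,
\]
and assume Condition (P), with $W,W'$ among the components of $\mathbf B$.

Freezing the coefficients at time $(i-1)/n$ and dropping the drifts changes $X_i$ and $\epsilon_i$ by $O(n^{-1/2})$ in every $L^q$. After this change, $X_i$ has conditional mean $\pi_{(i-1)/n}$. Also $\epsilon_i$ is a product of two conditionally independent centered normal variables, and it is even in $\Delta_i\mathbf B$. Hence Condition (E) holds, whatever the leverage between prices and parameters.

\subsection{Discussion}

The lower bound is proved only for the Gaussian model. In the examples, the raw data may contain information beyond the means of $X_i$ and $Y_i$, and we make no efficiency claim there. We also do not claim that $\widehat\Theta_n$ is efficient at rate $n^{1/2}$ on $\mathcal Z^c$. Jumps in the parameter, serially correlated errors and several instruments are not covered.

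\section{Conclusion}

In a regular time-varying model, the variance of the integrated parameter is the integral of the parametric variance. We have found what replaces this rule for a ratio whose denominator diffuses through zero. The rate is $n^{5/12}$, time is measured by local time, and the volatility of the parameter enters the variance. Normal inference remains possible under Conditions (P) and (E), and in the Gaussian model the variance \eqref{V} cannot be improved.

\section*{APPENDIX}
\section{Proofs}
\subsection{Preliminaries}

The constant $C$ may change from line to line. We write the proofs as if $n\tau^6=1$, so that $N=\tau^{-4}$. In general, $v$ and $\hat v_j$ are multiplied in the rescaled problems below by the constant $(n\tau^6)^{-1}\to1$, which affects no bound or limit.

We write $U\prec U'$, or $U=O_\prec(U')$, if $\|U/U'\|_q=O(n^\delta)$ for all $q\ge1$ and $\delta>0$, uniformly in the indices involved. For a function on a block, this refers to its supremum. Such bounds are preserved by products and by maxima over polynomially many indices, and $K\prec1$.

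If $u_i\prec1$ is $\F_{(i-1)/n}$-measurable, Burkholder's inequality and Condition (E) give
\begin{equation}\label{burk}
\sum u_i\eta_i\prec k^{1/2}
\end{equation}
for sums of at most $k\le n$ consecutive terms. The same holds with $\epsilon_i$ or $\epsilon_i^2-v_{(i-1)/n}$ in place of $\eta_i$.

We use standard facts on local time from Revuz and Yor (1999, Chapter VI). By Tanaka's formula, the local time of $\pi$ at any level increases by $O(T^{1/2})$ in $L^q$ over an interval of length $T$. The occupation formula and the moments of $\sup\sigma^{-2}$ then give
\begin{equation}\label{occ}
\Big\|\int_t^{t+T}g(\pi_u)\,du\Big\|_q\le C_qT^{1/2}\int_\R|g| .
\end{equation}
Put $r(z)=(1+z^2)^{-1/2}$, $z_j=\pi_{T_j}/\tau$ and $r_j=r(z_j)$. The oscillation of $\pi$ on a block is $O_\prec(\tau)$, and $r(z)\le(1+|z-z'|)r(z')$. We apply \eqref{occ} to $r(\cdot/\tau)\mathbf 1_{[-1,1]}$ and to $r(\cdot/\tau)^2$, and use $r(a/\tau)\le\tau$ for $|a|>1$. This gives the last two of the bounds
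\begin{equation}\label{sumr}
\tau\prec r_j,\qquad\sum_jr_j\prec\tau^{-1},\qquad\tau\sum_{T_j\le T}r_j^2\prec(T+H)^{1/2}.
\end{equation}
The first holds because $\sup|\pi|\prec1$.

\paragraph{Local coordinates.} On block $j$ we write time as $T_j+\tau^2t$, with $t\in[0,K]$. We keep the names $W,W'$ for the Brownian increments since $T_j$, divided by $\tau$. A subscript $j$ on $\beta,\sigma,\rho,s,v$ denotes the value at $T_j$, and $\E_j$ is expectation given $\F_{T_j}$. Define
\[
y=\sigma_jW,\qquad x=z_j+y,\qquad b=\rho_jy+s_jW' .
\]
Let $\check x$ and $\check b$ be the step functions equal to $\pi_{(i-1)/n}/\tau$ and $(\beta_{(i-1)/n}-\beta_j)/\tau$ on the $i$th observation interval. By Condition (P) and the Burkholder--Davis--Gundy inequality,
\begin{equation}\label{freeze}
\check x-x\prec\tau,\qquad\check b-b\prec\tau .
\end{equation}

For a path $x$ on $[0,K]$ and $s,v>0$, put
\[
G_w(t)=\int_0^t(1-wx),\qquad Q_{s,v}(w)=s^2\int_0^KG_w^2+v\int_0^Kw^2 .
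\]
Let $J_K(x;s,v)$ be the minimum of $Q_{s,v}$ over step functions of mesh $1/K$ subject to
\begin{equation}\label{c2}
\int_0^K(1-wx)=0,\qquad\int_0^K(1-wx)x=0 .
\end{equation}
Then $\tau\hat w$ solves this problem for $(\hat\pi/\tau;\hat s_j,\hat v_j)$, and $\widehat V_{j,n}=\tau^6J_K(\hat\pi/\tau;\hat s_j,\hat v_j)$. From now on, $\hat w$ denotes this rescaled weight.

\subsection{Stability of the weights}

We need bounds that are uniform in the level of the path. Let $x=z+y$, $r=r(z)$ and $\bar z=rz$, so that $\bar z^2+r^2=1$. Substituting $w=r\bar z+r^2\omega$ gives
\begin{equation}\label{sub}
1-wx=r\psi,\qquad\psi:=r-\bar zy-\omega(\bar z+ry).
\end{equation}
The problem becomes that of minimizing
\[
r^{-2}Q_{s,v}=s^2\int_0^K\Big(\int_0^t\psi\Big)^2dt+v\int_0^K(\bar z+r\omega)^2
\]
subject to $\int\psi=\int\psi y=0$.

Write its Lagrange equations as $\bM(\omega,\lambda)^\top=\mathbf m$. The entries of $\bM$ and $\mathbf m$ are polynomial in $(\bar z,r,s,v)$, and are continuous polynomials of degree at most two in $y\in L^2[0,K]$. They involve $y$ only through its primitive and through the integrals of $y^2$ over cells. Define
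\[
D(y)=\max_{0\le l<\lfloor K/3\rfloor}\Big|\det\Big(\int_{3l+i}^{3l+i+1}y^a\Big)_{i,a=0,1,2}\Big| .
\]

\begin{lemma}\label{stab}
Consider the problem with mesh $1/\ell$ for an integer $\ell$, with both constraints or with the first only. Let $K\ge3$ and
\[
\Lambda=K+\ell+\|y\|_\infty+s+s^{-1}+v+v^{-1}+D(y)^{-1}.
\]
For an absolute constant $C$ and all $z$, the norms of $\bM$, $\bM^{-1}$ and $\mathbf m$ are at most $\Lambda^C$. The minimizer $w$ and the minimum $J$ satisfy
\[
|w|+|1-wx|\le\Lambda^Cr,\qquad J+|\partial_zJ|\le\Lambda^Cr^2 .
\]
There is a step function $w^0$ with $\int w^0x=0$, $\int w^0x^2=1$ and $|w^0|+|w^0x|\le\Lambda^C$. Finally, for each $q$, $\E D(W)^{-q}$ is bounded over all large $K$.
\end{lemma}

\begin{proof}
The bounds on $\bM$ and $\mathbf m$ are immediate. We first bound from below the quadratic part of the objective, which is
\[
s^2\int_0^K\Big(\int_0^t\omega(\bar z+ry)\Big)^2dt+vr^2\int_0^K\omega^2 .
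\]
If $|z|\le1+2\|y\|_\infty$, the second term is at least $\Lambda^{-C}|\omega|^2$. Otherwise $\bar z+ry$ has constant sign and modulus at least $1/3$. The inner primitive is then monotone on cell $k$, with slope at least $|\omega_k|/3$ in modulus. Its square has integral at least $\omega_k^2/(108\ell^3)$ on that cell, which gives the same bound.

Next we consider the constraints. For a unit vector $(\alpha_0,\alpha_1)$, the function $(\bar z+ry)(\alpha_0+\alpha_1y)$ is a polynomial in $y$ of degree at most two. By compactness, the norm of its coefficient vector is bounded below by an absolute constant. By Cramer's rule, its integral over one of the three unit intervals that realize $D(y)$ has modulus at least $\Lambda^{-C}$. So the constraint matrix has a right inverse of norm at most $\Lambda^C$.

The Schur complement formula now bounds $\bM^{-1}$. The bounds on $w$ and $J$ follow from \eqref{sub}. For $\partial_zJ$, we differentiate $\bM^{-1}\mathbf m$ and use $|\partial_z\bar z|\le1$ and $|\partial_zr|\le r$. The right inverse also gives $\omega^0$ with $\int\omega^0(\bar z+ry)=0$ and $\int\omega^0(\bar z+ry)y=1$, and we take $w^0=r\omega^0$.

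Each determinant in $D(y)$ is unchanged when a constant is added to $y$. For $y=W$, the determinants are therefore IID. On $[0,3]$, write $W$ as $\zeta t$ plus an independent bridge. The first determinant is a cubic in the normal variable $\zeta$, with leading coefficient $2$. Its modulus is below $u$ only if $\zeta$ is within $u^{1/3}$ of a root. Hence $\Prob(D(W)<u)\le(Cu^{1/3})^{\lfloor K/3\rfloor}$. As $D(W)$ increases with $K$, the last claim follows.
\end{proof}

\subsection{The constant}

Let $\mathcal E(f)=\int_0^K(f'^2/s^2+x^2f^2/v)$. Let $J_K^N$ and $J_K^D$ be the maxima of $2\int f-\mathcal E(f)$ over the Sobolev spaces $H^1[0,K]$ and $H_0^1[0,K]$. The maximizers solve
\begin{equation}\label{ode}
-f''/s^2+x^2f/v=1
\end{equation}
with Neumann and Dirichlet boundary conditions, and each maximum equals $\int f=\mathcal E(f)$.

Also, $J_K^N$ is the minimum of $Q_{s,v}(w)$ over all $w\in L^2$ with $G_w(K)=0$. Indeed, for such $w$,
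\[
\int f=\int(fxw-f'G_w)\le\big(\mathcal E(f)Q_{s,v}(w)\big)^{1/2},
\]
with equality when $f$ is the Neumann solution and $w=xf/v$. Hence $J_K^D\le J_K^N\le J_K$.

We write $\bE$ for expectation under $x=z+W$, followed by integration over $z\in\R$. This measure is invariant under time shifts.

\begin{lemma}\label{const}
Fix $s,v>0$. As $K\to\infty$ along powers of two, $K^{-1}\bE J_K^D$, $K^{-1}\bE J_K^N$ and $K^{-1}\bE J_K$ all converge to $c_*v^{5/6}s^{1/3}$, and this limit is finite.
\end{lemma}

\begin{proof}
\emph{Dirichlet problem.} Let $A$ be an independent Brownian motion started at $t$, with variance $2/s^2$ per unit time. By the Feynman--Kac formula, the solution of \eqref{ode} is
\[
f(t)=\int_0^\infty\E^A\Big[\exp\Big(-\frac1v\int_0^qx(A_u)^2du\Big)\Big]dq,
\]
where $A$ is killed at the boundary in the Dirichlet case and reflected in the Neumann case.

For any path of $A$, the integral of the exponential over $z$ is Gaussian, and is at most $\Gamma(\frac12)(v/q)^{1/2}$. With no boundary, Brownian scaling shows that the $\bE$-mean of the integrand is
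\[
\kappa(q)=\Gamma(\tfrac12)(v/q)^{1/2}\,\E\exp\big(-\sqrt2\,q^{3/2}S/(sv)\big).
\]
The substitution $u=q^{3/2}$ gives $\int_0^\infty\kappa=c_*v^{5/6}s^{1/3}$. For fixed $q$, the probability of reaching the boundary by time $q$, averaged over $t\in[0,K]$, tends to zero. Killing only decreases the integrand, so Fatou's lemma gives $K^{-1}\bE J_K^D\to\int\kappa$.

\emph{Neumann problem.} On a unit interval, $f(t)^2\le2f(u)^2+2\int f'^2$. Multiplying by $x(u)^2$ and integrating shows that $\mathcal E(f)\ge\int ef^2$, where $e$ is the step function given on each unit interval by
\[
e=\max\Big\{\frac{\min x^2}{v},\ \frac1{2s^2+2v/\int x^2}\Big\}.
\]
Here $\int x^2$ is at least the empirical variance of $W$ on the interval. That variance is a sum of infinitely many independent weighted $\chi^2$ variables, so it has all negative moments. Hence $\E[1/e(0)]\le Cr(z)^2$ and $\bE[1/e]<\infty$.

For $\gamma>0$ we have $(1+\gamma)\mathcal E(f)\ge\mathcal E(f)+\gamma\int ef^2$. So $J_K^N$ is at most $1+\gamma$ times the value of the Neumann problem with potential $x^2/v+\gamma e$. We split the Feynman--Kac integral of that problem at $q_0$.

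For $q\le q_0$ we drop $\gamma e$. As above, this part has $\bE$-mean at most $K(\int_0^{q_0}\kappa+o(1))$. For $q>q_0$ we drop $x^2/v$. Reflected Brownian motion preserves Lebesgue measure, so Jensen's inequality gives
\[
\int_0^K\E^A\exp\Big(-\gamma\int_0^qe(A_u)du\Big)dt\le\int_0^K\exp(-\gamma qe(t))\,dt .
\]
This part therefore has $\bE$-mean at most $K\,\bE[\exp(-\gamma q_0e)/(\gamma e)]$. Since $J_K^D\le J_K^N$, it follows that $\int\kappa<\infty$. Letting $K\to\infty$, then $q_0\to\infty$, then $\gamma\to0$ proves the Neumann limit.

\emph{Constrained problem.} Fix large powers of two $K_0\le\ell$, and cut $[0,K]$ into $M=K/K_0$ pieces. On piece $l$, let $w_l$ be the minimizer with mesh $1/\ell$ under the first constraint only, and let $J_{(l)}$ be its value. Let $w_l^0$ and $\Lambda_l$ be given by Lemma \ref{stab}, with $z$ replaced by $x(lK_0)$. The $\Lambda_l$ are IID and do not depend on $z$. They have as many moments as we need if $K_0$ is large. By the first constraint and Lemma \ref{stab}, the integral $d_l=\int(1-w_lx)x$ over the piece satisfies $|d_l|\le\Lambda_l^Cr(x(lK_0))$.

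Put $\bar d=M^{-1}\sum_ld_l$, and let $w=w_l+\bar dw_l^0$ on piece $l$. This weight satisfies both constraints \eqref{c2}. The primitives of the $w_l^0x$ have disjoint supports, so for $K\ge\ell$,
\begin{equation}\label{mink}
J_K^{1/2}\le\Big(\sum_lJ_{(l)}\Big)^{1/2}+|\bar d|\Big(\sum_l\Lambda_l^C\Big)^{1/2}.
\end{equation}
The function $(r*r)(a)=\int r(z)r(z+a)dz$ is bounded and vanishes at infinity. Integrating over $z$ first, and then using H\"older's inequality,
\[
\bE\big[|d_ld_{l'}|\Lambda_{l''}^C\big]\le C_{K_0,\ell}\big\|(r*r)(W_{lK_0}-W_{l'K_0})\big\|_2 .
\]
The right side is bounded and tends to zero as $|l-l'|\to\infty$. So the square of the last term in \eqref{mink} has $\bE$-mean $o(M)$, and
\[
\limsup_K K^{-1}\bE J_K\le K_0^{-1}\bE J_{(0)} .
\]
As $\ell\to\infty$, $J_{(0)}$ decreases to $J_{K_0}^N$: approximate the optimal weight by step functions, and rescale them to meet the constraint. Moreover $J_{(0)}\le J_{K_0}$, which is $\bE$-integrable by Lemma \ref{stab}. Letting $\ell\to\infty$ and then $K_0\to\infty$ completes the proof.
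\end{proof}

\subsection{Convergence to local time}

\begin{lemma}\label{lln}
Let $F(z;\sigma,s,v)=\E J(z+\sigma W;s,v)$, where $J$ is $J_K$ or $J_K^D$. Then $\tau\sum_jF(z_j;\sigma_j,s_j,v_j)\to V$ in probability.
\end{lemma}

\begin{proof}
Fix $s,v$ and put $g=F(\cdot;1,s,v)$. We have $|g|+|g'|\prec r^2$. For $J_K$ this is Lemma \ref{stab}. For $J_K^D$ it follows from the maximum principle and the resolvent identity for Dirichlet solutions of \eqref{ode}:
\begin{equation}\label{dir}
0\le f\le\min\Big\{\frac{s^2K^2}8,\frac v{\min x^2}\Big\},\qquad\int f_1-\int f_2=\frac1v\int f_1f_2(x_2^2-x_1^2).
\end{equation}
Let $P=\pi/\sigma$. We claim that for every $t$, in probability,
\begin{equation}\label{claim}
\tau\sum_{T_j\le t}g(P_{T_j}/\tau)\to c_*v^{5/6}s^{1/3}\int_0^t\sigma_u^{-1}dL_u .
\end{equation}

Let $d\sim\tau^{3/2}$ be a multiple of $H$. The terms with $T_j<d$ are negligible by \eqref{sumr}. For the others, put $\widetilde P_j=P_{T_j-d}+W_{T_j}-W_{T_j-d}$, in the original time scale. Condition (P) gives
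\[
(\widetilde P_j-P_{T_j})/\tau\prec(d+d^{1/2}|P_{T_j}|)/\tau\prec\tau^{1/2}/r_j .
\]
Hence $g(\widetilde P_j/\tau)-g(P_{T_j}/\tau)\prec\tau^{1/2}r_j$. By \eqref{sumr}, we may replace $P_{T_j}$ by $\widetilde P_j$.

We may next replace each term by its expectation given $\F_{T_j-d}$. The differences are orthogonal when their times are at least $d$ apart, so the total error has second moment $O_\prec(\tau^2(d/H)\tau^{-1})=O_\prec(\tau^{1/2})$.

Let $\varphi_d$ be the $\mathcal N(0,d)$ density, and let $\chi_d(a)=d^{-1/2}(1+a^2/d)^{-1}$. The conditional expectation is the value at $a=P_{T_j-d}$ of
\[
\int g(u/\tau)\varphi_d(u-a)\,du=\tau\varphi_d(a)\int g+O_\prec(\tau^2d^{-1/2})\chi_d(a).
\]
To check this for $|u|\le d^{1/2}$, use $|\varphi_d(u-a)-\varphi_d(a)|\le C|u|d^{-1/2}\chi_d(a)$. For $|u|>d^{1/2}$, use $g(u/\tau)\prec\tau^2d^{-1/2}\chi_d(u)$ and $\chi_d*\varphi_d\le C\chi_d$.

By \eqref{occ}, $\int_0^1\chi_d(P_u)du\prec1$. The oscillation of $P$ on a block is $O_\prec(\tau)$, and $\tau d^{-1/2}\sim\tau^{1/4}$. So the left side of \eqref{claim} equals
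\[
\Big(K^{-1}\int g\Big)\int_0^t\varphi_d(\pi_u/\sigma_u)\,du+o_p(1).
\]
The first factor converges by Lemma \ref{const}. For the second, note that $\varphi_d(\pi/\sigma)$ is increasing in $\sigma$. We bound $\sigma_u$ above and below by rational constants on a fine partition. The occupation formula and the continuity of local time in the level then give the limit $\int_0^t\sigma_u^{-1}dL_u$. This proves \eqref{claim}.

Finally, $F(z;\sigma,s,v)=F(z/\sigma;1,s,v/\sigma^2)$, and $F$ is nondecreasing in $s$ and $v$. We bound the continuous processes $s_t$ and $v_t/\sigma_t^2$ by rational constants on a fine partition, and apply \eqref{claim}. The limit is \eqref{V}.
\end{proof}

\subsection{Proof of Theorem \ref{clt} (Central limit theorem)}

\subsubsection*{Step 1: the preliminary estimates}

Let $\bar\theta_l=(\bar\pi_l,\bar\beta_l)^\top$ be the average of $\theta_{(i-1)/n}$ on unit $l$. By \eqref{burk}, $\bar X_l-\bar\pi_l\prec\tau^2$, and
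\[
\bar Y_l-\bar\beta_l\bar X_l=\frac1N\sum_{i\in l}\Big\{\epsilon_i+(\beta_{(i-1)/n}-\bar\beta_l)(\pi_{(i-1)/n}-\bar\pi_l+\eta_i)\Big\}\prec\tau^2 .
\]
So $\hat\theta_l-\bar\theta_l\prec\tau^{3/2}$ on strong units.

The window has length $T=R\tau^2\sim\tau^{1/2}$. With probability tending to one, $|\pi|\le2n^{-1/12}$ throughout every unit that is not strong. By \eqref{occ}, such units then make up a fraction $O_\prec(\tau^{1/2}T^{-1/2})=O_\prec(\tau^{1/4})$ of each window.

Freeze the coefficients at the start of the window. Up to $O_\prec(\tau^{1/4})$, the vector $(\bar\theta_l-\bar\theta_{l-1})/\tau$ is the frozen volatility matrix applied to an increment of unit averages of planar Brownian motion. These increments are Gaussian and $1$-dependent, with covariance $\frac23I$. So $\hat a_j$ is uniformly consistent for the spot covariance of $\theta$.

On strong units, $Y_i-\hat\beta_lX_i=\epsilon_i+O_\prec(\tau)$, so \eqref{burk} also gives uniform consistency of $\hat v_j$. The truncation is asymptotically inactive, and we obtain
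\begin{equation}\label{pilot}
\max_{T_j\ge T}\big(|\hat s_j/s_j-1|+|\hat v_j/v_j-1|\big)\to0\quad\text{in probability.}
\end{equation}

\subsubsection*{Step 2: replacing the estimated path}

On block $j$, let $w$ solve the problem $J_K(x;\hat s_j,\hat v_j)$ for the frozen path $x=z_j+y$. In Lemma \ref{stab} we then have $\Lambda\prec1$. Let $\hat y=\hat\pi/\tau-z_j$. In local coordinates a bin has length of order $\tau$, so \eqref{burk} and \eqref{freeze} give
\[
\hat y-y\prec\tau^{1/2},\qquad\int_0^t(\hat y-y)\prec\tau .
\]
Let $y^-$ be the value of $y$ at the start of the current bin. Then $\hat y^2-y^2=2y^-(\hat y-y)+O_\prec(\tau)$. On a cell,
\[
\int y^-(\hat y-y)=\int y^-(\check x-x)+\tau N^{-1/2}\sum_iy^-_i\eta_i\prec\tau .
\]
Hence the Lagrange systems for $\hat y$ and for $y$ differ by $O_\prec(\tau)$. Since $\bM^{-1}\prec1$, there is an event of probability tending to one on which all the estimated systems are invertible and
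\begin{equation}\label{wdiff}
\hat w-w\prec\tau r_j^2,\qquad\tau^{-6}\widehat V_{j,n}-J_K(x;\hat s_j,\hat v_j)\prec\tau r_j^2 .
\end{equation}

Put $\xi_k=N^{-1/2}\sum_{i\in k}\epsilon_i$ for cell $k$. The first constraint in \eqref{constr} cancels $\beta_j$ exactly. So the estimation error on block $j$, divided by $\tau^3$, equals
\[
\sum_k\hat w_k\xi_k+\int_0^K(\hat w\check x-1)\check b+\tau\sum_k\hat w_kN^{-1/2}\sum_{i\in k}\check b_i\eta_i+O_\prec(\tau^2),
\]
where the last term comes from discretizing $\int\beta$.

We apply \eqref{burk}, \eqref{freeze}, \eqref{wdiff} and the bounds $|w|+|1-wx|\prec r_j$ and $\tau\prec r_j$. The constraints give $\int(wx-1)y=0$, which removes the term in $\rho_j$. The error therefore equals $\Xi_j+O_\prec(\tau r_j)$, where
\[
\Xi_j:=\sum_kw_k\xi_k+s_j\int_0^K(wx-1)W'\,dt .
\]
The discarded final interval contributes $O_p(n^{-1/2})$ to $\Theta$. By \eqref{sumr}, for every $\delta>0$,
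\begin{equation}\label{expan}
\widehat\Theta_n-\Theta=\tau^3\sum_j\Xi_j+O_p(n^{-1/2+\delta}).
\end{equation}

\subsubsection*{Step 3: conditional moments}

The weights depend on the whole block of $W$, which need not be independent of the errors. We handle this by Lindeberg's replacement method. Given $\F_{T_j}$, write $\Xi_j=r_j\Psi(Z)$, where $Z=(W,W',\xi)$ lies in the Hilbert space $L^2[0,K]^2\times\R^{K^2}$. By \eqref{sub},
\[
\Psi=\sum_k(\bar z+r\omega_k)\xi_k-s_j\int\psi W' .
\]

Fix a small $\delta>0$. Let $\chi$ be a smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. With the Frobenius norm for matrices, put
\[
\widetilde\Psi=\Psi\,\chi\big(n^{-\delta}(\|Z\|^2+\|\bM^{-1}\|^2)\big),\qquad\widetilde\Xi_j=r_j\widetilde\Psi(Z),
\]
where $\widetilde\Psi=0$ if $\bM$ is singular. With probability tending to one, $\widetilde\Xi_j=\Xi_j$ for all $j$. As $\bM$ and $\mathbf m$ are quadratic in $W$, the functions $\widetilde\Psi$ and $\widetilde\Psi^2$ are smooth. They and their first three Fr\'echet derivatives are bounded by an $\F_{T_j}$-measurable variable that is $O_\prec(n^{C\delta})$, with $C$ absolute.

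Write $Z=\sum_iZ_i$ as a sum over the $KN$ observations of the block. If $(t_{i-1},t_i]$ is the $i$th observation interval, the first component of $Z_i$ is $W_{\cdot\wedge t_i}-W_{\cdot\wedge t_{i-1}}$, and the second is the same for $W'$. The third is $N^{-1/2}\epsilon_i$, placed in the coordinate of its cell. Define $Z_i^*$ and $Z^*$ in the same way from new independent Brownian motions and independent $\mathcal N(0,v_j)$ errors.

Condition (E) gives $\E_{(i)}Z_i\prec\tau/N$, and $\|Z_i\|^3+\|Z_i^*\|^3\prec\tau^2/N$. The conditional second moment operators of $Z_i$ and $Z_i^*$ agree in their Brownian parts. Their $(\xi,\xi)$ entries differ by $O_\prec(\tau/N)$. The mixed entries have rank one, and norm $O_\prec(\tau^2/N)$ by Condition (E) and because the interval has length $1/N$.

We replace the $Z_i$ by the $Z_i^*$ one at a time, expanding to third order around $\sum_{l<i}Z_l+\sum_{l>i}Z_l^*$. This changes $\E_j\widetilde\Psi$ and $\E_j\widetilde\Psi^2$ by $O_\prec(\tau n^{C\delta})$ in total. Under $Z^*$, removing the cutoff costs less than any power of $n^{-1}$, since $\Psi$, $Z^*$ and $\bM^{-1}$ are $O_\prec(1)$.

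Given $\F_{T_j}$ and the first component of $Z^*$, the variable $r_j\Psi(Z^*)$ is centered normal with variance $Q_{s_j,v_j}(w)$. Indeed, $\int(wx-1)W'dt=\int G_w\,dW'$ by the first constraint. We conclude that
\begin{equation}\label{mom}
\widetilde\Xi_j\prec n^{C\delta}r_j,\qquad\E_j\widetilde\Xi_j\prec\tau n^{C\delta}r_j,\qquad\E_j\widetilde\Xi_j^2-\E_jQ_{s_j,v_j}(w)\prec\tau n^{C\delta}r_j^2 .
\end{equation}

\subsubsection*{Step 4: stable convergence and the variance estimator}

Put $\zeta_j=\tau^{1/2}\widetilde\Xi_j$. By \eqref{expan}, $n^{5/12}(\widehat\Theta_n-\Theta)=\sum_j\zeta_j+o_p(1)$.

By \eqref{pilot}, both $Q_{s_j,v_j}(w)$ and $J_K(x;\hat s_j,\hat v_j)$ lie within $\F_{T_j}$-measurable factors $1+o_p(1)$ of $J_K(x;s_j,v_j)$, uniformly over $T_j\ge T$. The blocks with $T_j<T$ are negligible by \eqref{sumr}. For small $\delta$, Lemma \ref{lln}, \eqref{sumr} and \eqref{mom} therefore give, in probability,
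\begin{equation}\label{mclt}
\sum_j\E_j\zeta_j^2\to V,\qquad\sum_j\Big(|\E_j\zeta_j|+\E_j|\zeta_j|^3+\E_j\big[|\zeta_j|\,|\mathbf B_{T_{j+1}}-\mathbf B_{T_j}|\big]\Big)\to0 .
\end{equation}
Moreover, $\tau\sum_jJ_K(x;\hat s_j,\hat v_j)$ differs from the sum of its conditional means by a martingale of variance $O_\prec(\tau)$. With \eqref{wdiff}, this proves $n^{5/6}\widehat V_n\to V$.

The conditions \eqref{mclt} are of the type used by Jacod (1997). We give the short argument for $\mathcal G$-stability. Fix $\lambda\ne0$ and $A>0$. Set $\zeta_j=0$ from the first $j$ at which $\sum_{l\le j}\E_l\zeta_l^2>A$ or $4\lambda^2\E_j\zeta_j^2>1$. Then \eqref{mclt} holds with $V\wedge A$ in place of $V$.

For a deterministic step function $\phi$, put $D_j=\lambda\zeta_j+\phi(T_j)^\top(\mathbf B_{T_{j+1}}-\mathbf B_{T_j})$. The product $\prod_j\E_je^{iD_j}$ is bounded away from zero in modulus. By Taylor's formula it converges in probability to $\exp(-\frac12\lambda^2(V\wedge A)-\frac12\int|\phi|^2)$. The partial products of $e^{iD_j}/\E_je^{iD_j}$ form a bounded martingale. Hence
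\[
\E\Big[U\exp\Big(i\lambda\sum_j\zeta_j+\tfrac12\lambda^2(V\wedge A)\Big)\Big]\to\E U
\]
whenever $U$ is a bounded $\F_0$-measurable multiple of $\exp(i\int\phi^\top d\mathbf B)$. Such variables are total in $L^2(\mathcal G)$, so the convergence holds for all $U\in L^2(\mathcal G)$. Letting $A\to\infty$ gives the stable limit.

\subsubsection*{Step 5: the events $\mathcal Z$ and $\mathcal Z^c$}

Given $\F_{1-d}$, the variable $\pi_1$ is within $O_p(d)$ of a normal variable with variance $\sigma_{1-d}^2d$. Letting $d\to0$ gives $\Prob(\pi_1=0)=0$. So on $\mathcal Z$ the first zero $t_0$ is almost surely less than $1$. If $L_1=0$, Tanaka's formula gives $\int_{t_0}^t\operatorname{sign}(\pi)\,d\pi=|\pi_t|\ge0$ for all $t\in[t_0,1]$. This has probability zero by the law of the iterated logarithm, since the drift is pathwise bounded and $\inf\sigma>0$. Hence $V>0$ almost surely on $\mathcal Z$.

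On $\mathcal Z^c$ we have $L_1=0$ and $\max_jr_j=O_p(\tau)$, so $\sum_jr_j^2=O_p(1)$. By \eqref{mom}, both $\sum_j|\E_j\widetilde\Xi_j|$ and $\sum_j\E_j\widetilde\Xi_j^2$ are $O_p(n^{C\delta})$ on this event. Stopping the martingale before its bracket exceeds $n^{2C\delta}$ shows that $\sum_j\widetilde\Xi_j=O_p(n^{C\delta})$ there. As $\delta$ is arbitrary, \eqref{expan} gives the last claim. \qed

\subsection{Proof of Theorem \ref{lower} (Efficiency bound)}

We reveal the whole parameter path except for one coordinate, and show that the conditional law of that coordinate is asymptotically normal. The hidden direction must move $\pi$ as well as $\beta$. Revealing $\pi$ would reveal the $\eta_i$, and would give a smaller constant when they are correlated with the $\epsilon_i$.

\subsubsection*{Step 1: the direction}

In the Gaussian model, the local paths $x$ and $b$ are exactly $\pi/\tau$ and $(\beta-\beta_j)/\tau$. On block $j$, the vector $(X_i,Y_i-\beta_jX_i)$ has mean $N^{-1/2}m$, where $m=(x/\tau,bx)$ is evaluated at the start of the observation interval. Call its covariance $\Sigma_j$, so that $\Sigma_{j,22}=v_j$. With $\varkappa_j=\Sigma_{j,12}/v_j$, we have
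\begin{equation}\label{kap}
(\varkappa_j,1)\,\Sigma_j^{-1}(\varkappa_j,1)^\top=1/v_j .
\end{equation}

Let $\tilde x$ interpolate linearly the bin values of $\hat\pi/\tau$ on the block. Then $\tilde x-x\prec\tau^{1/2}$ and $\tilde x'\prec\tau^{-1/2}$. Let $f$ be the Dirichlet solution of \eqref{ode} for $(\tilde x,s,v_j)$, and let $g=\tilde xf$. By \eqref{dir} and $\mathcal E(f)=\int f$,
\begin{equation}\label{fg}
f\prec r_j^2,\qquad\int f'^2\prec r_j^2,\qquad g\prec r_j,\qquad\int g'^2\prec1+\tau^{-1}r_j^4 .
\end{equation}
Define
\[
\dot x=\tau^{3/2}\varkappa_jg,\qquad\dot b=\tau^{1/2}f+\rho\dot x,\qquad I_n=\tau\sum_j\int f .
\]
By \eqref{dir}, $\int f-J_K^D(x;s,v_j)\prec\tau^{1/2}r_j^2$. Replacing each $J_K^D$ by its conditional mean changes $I_n$ by a martingale of variance $O_\prec(\tau)$. Lemma \ref{lln} then gives $I_n\to V$ in probability.

We shift the path to $(x+t\dot x,b+t\dot b)$ on all blocks at once, with $t\in\R$. The values at the $T_j$ do not change. The quantity $n^{5/12}\Theta$ changes by $tA_n$, where
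\[
A_n=\tau^{1/2}\sum_j\int\dot b=I_n+o_p(1).
\]

\subsubsection*{Step 2: the conditional law along this direction}

Condition on the observations, on the values $\theta_{T_j}$, and on the path after the last block. The direction is now a fixed element of the Cameron--Martin space of the Brownian bridges on the blocks. The conditional law of the bridges is their Gaussian law, tilted by the likelihood.

Condition further on the component of the bridges orthogonal to this direction, and call the resulting $\sigma$-field $\mathcal H_n$. The variables $\widetilde\Theta_n,c_n,I_n,A_n$ are $\mathcal H_n$-measurable. One real coordinate remains. Its conditional density, at displacement $t$ from its true value, is proportional to $e^{-U(t)}$, where $U$ is the sum of the negative log-prior and the negative log-likelihood. We claim that for some $\Delta_n$, uniformly for $t$ in compact sets,
\begin{equation}\label{laq}
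U(t)-U(0)=-t\Delta_n+\tfrac12t^2I_n+o_p(1).
\end{equation}

The shift moves $W$ by $t\dot x/\sigma$ and $W'$ by $t\tau^{1/2}f/s$. So the prior part of $U$ is quadratic. By \eqref{fg} and \eqref{sumr}, its second derivative is
\[
\sum_j\int\Big(\frac{\dot x'^2}{\sigma^2}+\frac{\tau f'^2}{s^2}\Big)=\tau\sum_j\int\frac{f'^2}{s^2}+O_\prec(\tau).
\]
The mean $m$ becomes $m+t\dot m+t^2\ddot m$, where
\[
\dot m=(\dot x/\tau,\ x\dot b+b\dot x)=\tau^{1/2}g\,(\varkappa_j,1)+O_\prec(\tau r_j^2+\tau^{3/2}),\qquad\ddot m=(0,\dot b\dot x)\prec\tau^2r_j^3 .
\]
Let $e_i$ be the true Gaussian residuals, and use the inner product given by $\Sigma_j^{-1}$ on block $j$. Up to terms that are constant or linear in $t$, the likelihood part of $U$ is
\[
\frac1{2N}\sum_i|t\dot m_i+t^2\ddot m_i|^2-t^2N^{-1/2}\sum_i\langle e_i,\ddot m_i\rangle .
\]

By \eqref{fg}, the total variation of $\ddot m$ on block $j$ is $O_\prec(\tau^{3/2}r_j)$. The partial sums of $N^{-1/2}e_i$ within a block are $O_\prec(1)$. Summation by parts and \eqref{sumr} show that the second term is $O_\prec(\tau^{1/2})$.

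In the first term, the squares of $\ddot m$ and of the remainder in $\dot m$ contribute $O_\prec(\tau)$ in total. The Riemann sum of $g^2$ on a block differs from its integral by at most $N^{-1}\int|(g^2)'|$, which is negligible. By \eqref{kap} and the Cauchy--Schwarz inequality, the first term is $\frac12t^2\tau\sum_j\int g^2/v_j+o_p(1)$. Since $\int(f'^2/s^2+g^2/v_j)=\int f$, this proves \eqref{laq}.

The true coordinate is drawn from its conditional density, so $\E e^{U(0)-U(\pm1)}=1$. Markov's inequality and \eqref{laq} then give $\Delta_n=O_p(1)$.

\subsubsection*{Step 3: the concentration bound}

Let $E_n=\{n^{5/12}|\widetilde\Theta_n-\Theta|\le c_n\}$ and $\Pi_n=\Prob(E_n\mid\mathcal H_n)$. Fix $\gamma>0$ and work on $\{I_n\ge\gamma\}$. Then $\Pi_n$ is the conditional mass of an interval of displacements of length $2c_n/|A_n|$. On $E_n$, this interval contains $0$.

Suppose that $E_n$ occurs and that $c_n\le C_0$. With probability tending to one, the interval then lies in a fixed compact set. We bound the normalizing constant of $e^{-U}$ from below by its integral over a large compact set, and apply \eqref{laq} with $\Delta_n=O_p(1)$. A normal law of variance $1/I_n$ gives an interval of length $2c_n/I_n$ mass at most $p(c_n,I_n)$. Hence $\Pi_n\le p(c_n,I_n)+o_p(1)$ in this case.

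If $c_n>C_0$ and $C_0$ is large, then $p(c_n,I_n)$ is close to one with high probability, because $I_n=O_p(1)$. It follows that
\[
\Prob\big(E_n,\ I_n\ge\gamma,\ \Pi_n>p(c_n,I_n)+\gamma\big)\to0 .
\]
Conditioning on $\mathcal H_n$ on the remaining part of $E_n\cap\{I_n\ge\gamma\}$ gives
\[
\Prob(E_n)\le\E\big[p(c_n,I_n)\mathbf 1_{\{I_n\ge\gamma\}}\big]+\Prob(I_n<\gamma)+\gamma+o(1).
\]
Now $I_n\to V$ in probability, $p(c,0)=1$, and $p(c,\cdot)$ is continuous on $(0,\infty)$ uniformly in $c$. So the right side is at most
\[
\E\,p(c_n,V)+\Prob(0<V\le2\gamma)+\gamma+o(1).
\]
Letting $\gamma\to0$ completes the proof. \qed

\end{document}
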